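\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{times}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cp}{\mathbb{C}^+}

\title{Tails of free infinitely divisible laws by Stieltjes inversion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Chakrabarty, Chakraborty and Hazra proved that a free regular infinitely divisible law has a regularly varying tail exactly when its L\'evy measure has one, and that the two tails are then equivalent. We give a short proof which takes the imaginary part of the free L\'evy--Khintchine formula and integrates it along a horizontal line. It uses no moment expansions, Tauberian theorems or operators, and it treats all indices together. It applies to the right tail of every free infinitely divisible law on the real line.
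\end{abstract}
\maketitle

\section{Introduction}

Many limiting spectral distributions are known only through an equation for their Cauchy transform. A standard example is the free multiplicative convolution $m\boxtimes\rho$ of the Marchenko--Pastur law $m$ with a law $\rho$, which describes the product of a Wishart matrix and an independent Hermitian matrix. This law is free infinitely divisible, and away from the origin its L\'evy measure is $\rho$. One would therefore like to read the tail of a free infinitely divisible law from the tail of its L\'evy measure.

For classical infinitely divisible laws on $[0,\infty)$, \citet{EGV} showed that the two tails are equivalent precisely in the subexponential case. The free counterparts of these laws are the free regular ones (see \citealp{AHS}). For them, \citet[Theorem~3.1]{CCH} proved that regular variation of either tail passes to the other, and that the tails are then equivalent. Their proof first shows, following \citet{BG}, that the two measures have the same number of moments. It then compares the remainders in the Laurent expansions of two transforms. The step from remainders to tails is supplied by the Abelian and Tauberian theorems of \citet{HM}, with separate cases according to the index. A related Tauberian theory for the $S$-transform is due to \citet{KS}.

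The closest earlier work, and the simplest earlier proof that we know, is that of \citet[Theorem~1.4 and Corollary~4.2]{Kit}. There the absolute tails of an arbitrary free infinitely divisible law and of its L\'evy measure are compared at scales whose ratio is close to one, and the result on regular variation is deduced from the comparison. The law is realized as that of $Y+SAS$, where $Y$ is bounded, $S$ is semicircular and $A$ is a possibly unbounded operator affiliated with a von Neumann algebra. This argument needs the operator model of free convolution for unbounded supports, the compactness of the support of the small jump part, the identification of the law of $SAS$, and inequalities for spectral distributions of affiliated operators.

Like Kitagawa, we compare tails at nearby scales, but we obtain the comparison directly from the L\'evy--Khintchine formula. The imaginary part of that formula says that the smoothed density of the law is, far to the right, nearly a mixture of probability densities. The mixing measure is the finite measure $\sigma$ in the formula, and the density with index $t$ is concentrated near $t$. Changing the order of integration then compares the tails. Besides the formula itself and basic measure theory, the only input is the Nevanlinna characterization of reciprocal Cauchy transforms. Positivity is never used, so Theorem~\ref{thm:main} holds for the right tail of any free infinitely divisible law, whatever its left tail may be. Since the basic estimate is pointwise, it also gives the asymptotics of the density when the L\'evy measure has a regularly varying density on a right half-line (Corollary~\ref{cor:density}).

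Two of the devices used here are well known. The imaginary part of the formula is the usual starting point in the study of regularity of free convolutions; see \citet{Biane}, \citet{BB} and \citet{BWZ}. The measures that are mixed are the Aleksandrov--Clark measures of the law, that is, the spectral measures of its rank one perturbations. Averaging over such a family is familiar from \citet{SW}. No result from these papers is needed.

Section~\ref{sec:prelim} fixes the notation and states the standard facts that we use. Section~\ref{sec:main} contains the whole proof of the main theorem, and Section~\ref{sec:cors} gives applications. The Appendix records three classical results which are needed only for those applications.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and basic definitions}
A measurable, eventually positive function $f$ is \emph{regularly varying} of index $\beta$ if $f(cx)/f(x)\to c^{\beta}$ as $x\to\infty$ for each $c>0$. The \emph{tail} of a measure $\mu$ on $\R$ always means the right tail $x\mapsto\mu(x,\infty)$. We write $f\sim g$ when $f/g\to1$.

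Let $\Cp$ be the open upper half-plane. For a probability measure $\mu$ on $\R$ and $z\in\Cp$, put
\[
G_\mu(z)=\int_\R\frac{d\mu(u)}{z-u},\qquad F_\mu(z)=\frac1{G_\mu(z)}.
\]
We use two standard facts about these transforms.
\begin{enumerate}
\item[(A)] An analytic map $F:\Cp\to\Cp$ equals $F_\mu$ for some probability measure $\mu$ if and only if $F(iy)/(iy)\to1$ as $y\to\infty$ \citep[Proposition~5.2]{BV}.
\item[(B)] (Stieltjes inversion.) For $y>0$, the function $s\mapsto-\pi^{-1}\Im G_\mu(s+iy)$ is a probability density, and the corresponding laws converge weakly to $\mu$ as $y\downarrow0$. Indeed, it is the density of $X+yC$, where $X$ has law $\mu$ and $C$ is an independent standard Cauchy variable.
\end{enumerate}

\subsection{Free infinite divisibility and free regular measures}
The Voiculescu transform of $\mu$ is $\phi_\mu(w)=F_\mu^{-1}(w)-w$, where the right inverse $F_\mu^{-1}$ is defined on a truncated cone in $\Cp$. The free L\'evy--Khintchine formula \citep[Theorem~5.10]{BV} states that $\mu$ is free infinitely divisible if and only if
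\[
\phi_\mu(w)=\gamma+\int_\R\frac{1+tw}{w-t}\,d\sigma(t)
\]
for some $\gamma\in\R$ and some finite measure $\sigma$. We call $(\gamma,\sigma)$ the \emph{generating pair} of $\mu$. Writing $F=F_\mu$ and putting $w=F(z)$, we get
\begin{equation}\label{eq:LK}
z=F(z)+\gamma+\int_\R\frac{1+tF(z)}{F(z)-t}\,d\sigma(t).
\end{equation}
This holds at first on an open subset of $\Cp$, and then on all of $\Cp$ because both sides are analytic.

The \emph{L\'evy measure} of $\mu$ is $d\nu(t)=(1+t^{-2})\,d\sigma(t)$ on $\R\setminus\{0\}$. The law $\mu$ is \emph{free regular} if $\sigma$ is concentrated on $(0,\infty)$ and $\int t^{-1}\,d\sigma(t)\le\gamma$.

\section{Main results and their proofs}\label{sec:main}

The free regular case of the following statement is Theorem~3.1 of \citet{CCH}.

\begin{theorem}\label{thm:main}
Let $\mu$ be a free infinitely divisible law on $\R$ with generating pair $(\gamma,\sigma)$, and let $\alpha\ge0$. The following are equivalent:
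\begin{enumerate}
\item $x\mapsto\mu(x,\infty)$ is regularly varying of index $-\alpha$;
\item $x\mapsto\sigma(x,\infty)$ is regularly varying of index $-\alpha$.
\end{enumerate}
When they hold, $\mu(x,\infty)\sim\sigma(x,\infty)$ as $x\to\infty$.
\end{theorem}

We deduce it from a comparison which makes no assumption on the tails.

\begin{theorem}\label{thm:compare}
Let $\mu$ be a free infinitely divisible law on $\R$ with generating pair $(\gamma,\sigma)$, and let $c>1$. Then, for all sufficiently large $x$,
\begin{equation}\label{eq:compare}
c^{-1}\sigma(cx,\infty)\le\mu(x,\infty)\le c\,\sigma(x/c,\infty).
\end{equation}
\end{theorem}

From now on $\mu$ is as in these theorems and $F=F_\mu$. Since $\frac{1+tw}{w-t}=t+\frac{1+t^2}{w-t}$, taking imaginary parts in \eqref{eq:LK} and dividing by $\Im F(z)$ gives
\begin{equation}\label{eq:im}
1=\frac{\Im z}{\Im F(z)}+\int_\R k_z(t)\,d\sigma(t),
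\qquad\text{where}\quad k_z(t)=\frac{1+t^2}{|F(z)-t|^2}.
\end{equation}
A first consequence is that the usual non-tangential relation $F(z)\sim z$ remains true close to the real axis.

\begin{lemma}\label{lem:F}
$F(z)/z\to1$ as $|z|\to\infty$ in $\Cp$.
\end{lemma}

\begin{proof}
By \eqref{eq:LK} and the inequality $|1+tw|\le(1+|w|)\sqrt{1+t^2}$,
\begin{equation}\label{eq:CS}
|z-F(z)-\gamma|\le\bigl(1+|F(z)|\bigr)\int_\R\sqrt{k_z}\,d\sigma .
\end{equation}
By \eqref{eq:im} and the Cauchy--Schwarz inequality, $\int_B\sqrt{k_z}\,d\sigma\le\sqrt{\sigma(B)}$ for every Borel set $B$. Taking $B=\R$, we see from \eqref{eq:CS} that $|F(z)|\to\infty$. Hence $k_z\to0$ uniformly on each interval $[-R,R]$, while the complement of this interval contributes at most $\sqrt{\sigma\{|t|>R\}}$ to the integral in \eqref{eq:CS}. As $R$ is arbitrary, that integral tends to $0$. Now divide \eqref{eq:CS} by $|F(z)|$.
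\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compare}]
For $s>0$ let $I_s=(s/c,cs)$. Note that $t\in I_s$ if and only if $s\in I_t$.

\smallskip
\emph{Step 1: a family of probability densities.}
By (A), for each $t\in\R$ there is a probability measure $\mu_t$ with $G_{\mu_t}=1/(F-t)$, and $\mu_0=\mu$. By (B),
\[
P_y(s,t)=\frac{\Im F(s+iy)}{\pi\,|F(s+iy)-t|^2}
\]
is a probability density in $s$, whose law converges weakly to $\mu_t$ as $y\downarrow0$. As $t\to\infty$, Lemma~\ref{lem:F} gives
\[
\int_\R\frac{d\mu_t(u)}{1+(u/t-1)^2}=-t\,\Im G_{\mu_t}(t+it)=-\Im\frac{t}{F(t+it)-t}\longrightarrow1 .
\]
The integrand is at most $1$, and outside $I_t$ it is at most $(1+(1-1/c)^2)^{-1}<1$. Therefore
\begin{equation}\label{eq:conc}
\mu_t(I_t)\to1\qquad\text{as }t\to\infty.
\end{equation}

\smallskip
\emph{Step 2: only $t\in I_s$ matters in \eqref{eq:im}.}
Let $z=s+iy$. In this step all limits are taken as $s\to\infty$ and are uniform in $0<y\le1$. If $t\notin I_s$, then $|s-t|\ge2\delta\max(s,|t|)$, where $2\delta=1-1/c$. Since $F(z)=s+o(s)$ by Lemma~\ref{lem:F}, for large $s$ we have $|F(z)-t|\ge\delta\max(s,|t|)$ for all such $t$. By bounded convergence,
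\[
\varepsilon(z):=\int_{\R\setminus I_s}k_z\,d\sigma\le\delta^{-2}\int_\R\frac{1+t^2}{\max(s,|t|)^2}\,d\sigma(t)\longrightarrow0 .
\]
Move $\varepsilon(z)$ to the left side of \eqref{eq:im} and multiply by $P_y(s,0)$. This gives
\[
\bigl(1-\varepsilon(z)\bigr)P_y(s,0)=\frac{y}{\pi|F(z)|^2}+\int_{I_s}\frac{1+t^2}{|F(z)|^2}\,P_y(s,t)\,d\sigma(t).
\]
On $I_s$ the factor $(1+t^2)/|F(z)|^2$ lies between $c^{-2}+o(1)$ and $c^2+o(1)$. Hence there is $x_0>0$ such that, for $s\ge x_0$ and $0<y\le1$,
\begin{equation}\label{eq:local}
c^{-3}\int_{I_s}P_y(s,t)\,d\sigma(t)\le P_y(s,0)\le c^3\int_{I_s}P_y(s,t)\,d\sigma(t)+\frac y{s^2}.
\end{equation}
By \eqref{eq:conc} we may also assume that $\mu_t(I_t)\ge1/c$ for $t\ge x_0$.

\smallskip
\emph{Step 3: integration.}
Let $x\ge x_0$ with $\mu(\{x\})=0$. Integrate \eqref{eq:local} over $s>x$ and change the order of integration. On the right, only $t>x/c$ occurs, and $\int_\R P_y(s,t)\,ds=1$. On the left, keep only $t>cx$, for which $I_t\subset(x,\infty)$. We obtain
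\[
c^{-3}\int_{(cx,\infty)}\Bigl(\int_{I_t}P_y(s,t)\,ds\Bigr)d\sigma(t)
\le\int_x^\infty P_y(s,0)\,ds\le c^3\sigma(x/c,\infty)+\frac yx .
\]
Let $y\downarrow0$. The middle term tends to $\mu(x,\infty)$. Since $I_t$ is open, the lower limit of the inner integral on the left is at least $\mu_t(I_t)\ge1/c$. By Fatou's lemma,
\[
c^{-4}\sigma(cx,\infty)\le\mu(x,\infty)\le c^3\sigma(x/c,\infty).
\]
All three terms are right-continuous in $x$, so this holds for every $x\ge x_0$. Applying it with $c^{1/4}$ in place of $c$ gives \eqref{eq:compare}, because tails are non-increasing.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume (2). Dividing \eqref{eq:compare} by $\sigma(x,\infty)$ gives
\[
c^{-1-\alpha}\le\liminf_{x\to\infty}\frac{\mu(x,\infty)}{\sigma(x,\infty)}
\le\limsup_{x\to\infty}\frac{\mu(x,\infty)}{\sigma(x,\infty)}\le c^{1+\alpha}.
\]
Letting $c\downarrow1$ shows that the tails are equivalent, and (1) follows. Next, \eqref{eq:compare} at the points $cx$ and $x/c$ gives $c^{-1}\mu(cx,\infty)\le\sigma(x,\infty)\le c\,\mu(x/c,\infty)$ for large $x$. So if (1) is assumed, the same argument applies with $\mu$ and $\sigma$ exchanged.
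\end{proof}

The theorem can equally be stated for the L\'evy measure.

\begin{corollary}\label{cor:levy}
Let $\mu$ be a free infinitely divisible law with L\'evy measure $\nu$. If one of $\mu$ and $\nu$ has a regularly varying tail of index $-\alpha$, then so does the other, and $\mu(x,\infty)\sim\nu(x,\infty)$.
\end{corollary}

\begin{proof}
For $x>0$ we have $\sigma(x,\infty)\le\nu(x,\infty)\le(1+x^{-2})\sigma(x,\infty)$. Apply Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}
Theorem~1.4 of \citet{Kit} states that, for each $c>1$ and all large $x$,
\[
\nu\{|t|>cx\}\le\mu\{|t|>x\}\le\nu\{|t|>x/c\}.
\]
It has no factors $c^{\pm1}$ in front of the tails, so for free regular laws it is sharper than \eqref{eq:compare}. These factors make no difference for Theorem~\ref{thm:main}. On the other hand, \eqref{eq:compare} concerns the right tail alone, and so it describes that tail even when the left one is much heavier.
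\end{remark}

\section{Some corollaries}\label{sec:cors}

The compound free Poisson law with rate $\lambda>0$ and jump distribution $\rho$ has L\'evy measure $\lambda\rho$ on $\R\setminus\{0\}$. For $\lambda=1$ it equals $m\boxtimes\rho$ (see \citealp{AHS}). The next statement is thus a special case of Corollary~\ref{cor:levy}. For $\lambda=1$ and $\rho$ on $[0,\infty)$ it appears in \citet{CCH}.

\begin{corollary}
Let $\mu$ be the compound free Poisson law with rate $\lambda>0$ and jump distribution $\rho$ on $\R$. If one of $\mu$ and $\rho$ has a regularly varying tail, then $\mu(x,\infty)\sim\lambda\rho(x,\infty)$.
\end{corollary}

The bijection $\Lambda$ of \citet{BP} sends a classical infinitely divisible law to the free one with the same characteristic triplet. We recover the following result of \citet{CCH} by their deduction.

\begin{corollary}
Let $\mu_*$ be a classical infinitely divisible law on $[0,\infty)$ and let $\mu=\Lambda(\mu_*)$. If one of $\mu_*$ and $\mu$ has a regularly varying tail, then $\mu_*(x,\infty)\sim\mu(x,\infty)$.
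\end{corollary}

\begin{proof}
The two laws have the same L\'evy measure $\nu$. By Theorem~\ref{thm:EGV} or Corollary~\ref{cor:levy}, the tail of $\nu$ is regularly varying. The same two results then show that both tails are equivalent to it.
\end{proof}

So far we have used that $P_y(s,t)$ is a probability density in $s$. It is also a probability density in $t$, and this gives a local form of Theorem~\ref{thm:main}.

\begin{corollary}\label{cor:density}
Let $\mu$ be a free infinitely divisible law whose L\'evy measure has a regularly varying density $h$ on some half-line $(b,\infty)$. Then $\mu$ is absolutely continuous on some half-line $(b',\infty)$, and a version $f$ of its density satisfies $f(s)\sim h(s)$ as $s\to\infty$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:F} there is $b'$ such that $P_y(s,0)\le1/(\pi|F(s+iy)|)\le1$ for $s>b'$ and $y>0$. By (B), $\mu$ is dominated by Lebesgue measure on $(b',\infty)$. By Theorem~\ref{thm:Fatou}, $f(s)=\limsup_{y\downarrow0}P_y(s,0)$ is a version of its density there.

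For large $t$ the measure $\sigma$ has density $g(t)=h(t)/(1+t^{-2})\sim h(t)$, which is regularly varying of some index $\beta$. Fix $c>1$ and put $q=|\beta|+1$. By Theorem~\ref{thm:UCT}, for large $s$ we have $c^{-q}\le g(t)/g(s)\le c^q$ for all $t\in I_s$. The function $t\mapsto P_y(s,t)$ is the Cauchy density with centre $\Re F(s+iy)=s+o(s)$ and scale $\Im F(s+iy)=o(s)$. Its integral over $I_s$ therefore lies in $[1/c,1]$ for all large $s$ and all $0<y\le1$. Inserting these bounds in \eqref{eq:local} and letting $y\downarrow0$, we get
\[
c^{-q-4}g(s)\le f(s)\le c^{q+3}g(s)
\]
for all large $s$. Since $c>1$ is arbitrary, $f\sim g\sim h$.
\end{proof}

\section{Appendix}\label{sec:appendix}

The following classical results are used in Section~\ref{sec:cors} only. The first is the regularly varying case of a theorem on subexponential laws.

\begin{theorem}[\citealp{EGV}]\label{thm:EGV}
Let $\mu_*$ be a classical infinitely divisible law on $[0,\infty)$ with L\'evy measure $\nu$. If one of $\mu_*$ and $\nu$ has a regularly varying tail, then $\mu_*(x,\infty)\sim\nu(x,\infty)$.
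\end{theorem}

\begin{theorem}[{Fatou; see \citealp[Chapter~I]{Garnett}}]\label{thm:Fatou}
Let $\mu$ be a probability measure on $\R$. For Lebesgue almost every $s$, the quantity $-\pi^{-1}\Im G_\mu(s+iy)$ converges as $y\downarrow0$ to the density at $s$ of the absolutely continuous part of $\mu$.
\end{theorem}

\begin{theorem}[{\citealp[Theorem~1.5.2]{BGT}}]\label{thm:UCT}
If $g$ is regularly varying of index $\beta$, then $g(us)/g(s)\to u^\beta$ as $s\to\infty$, uniformly for $u$ in compact subsets of $(0,\infty)$.
\end{theorem}

\begin{thebibliography}{99}

\bibitem[Arizmendi et~al.(2013)]{AHS}
O.~Arizmendi, T.~Hasebe and N.~Sakuma.
On the law of free subordinators.
\emph{ALEA Lat. Am. J. Probab. Math. Stat.}, 10:271--291, 2013.

\bibitem[Belinschi and Bercovici(2005)]{BB}
S.~T. Belinschi and H.~Bercovici.
Partially defined semigroups relative to multiplicative free convolution.
\emph{Int. Math. Res. Not.}, 2005(2):65--101, 2005.

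\bibitem[Benaych-Georges(2006)]{BG}
F.~Benaych-Georges.
Taylor expansions of $R$-transforms: application to supports and moments.
\emph{Indiana Univ. Math. J.}, 55:465--481, 2006.

\bibitem[Bercovici and Pata(1999)]{BP}
H.~Bercovici and V.~Pata.
Stable laws and domains of attraction in free probability theory. With an appendix by P.~Biane.
\emph{Ann. of Math. (2)}, 149:1023--1060, 1999.

\bibitem[Bercovici and Voiculescu(1993)]{BV}
H.~Bercovici and D.~Voiculescu.
Free convolution of measures with unbounded support.
\emph{Indiana Univ. Math. J.}, 42:733--773, 1993.

\bibitem[Bercovici et~al.(2018)]{BWZ}
H.~Bercovici, J.-C. Wang and P.~Zhong.
Superconvergence to freely infinitely divisible distributions.
\emph{Pacific J. Math.}, 292:273--291, 2018.

\bibitem[Biane(1997)]{Biane}
P.~Biane.
On the free convolution with a semi-circular distribution.
\emph{Indiana Univ. Math. J.}, 46:705--718, 1997.

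\bibitem[Bingham et~al.(1987)]{BGT}
N.~H. Bingham, C.~M. Goldie and J.~L. Teugels.
\emph{Regular Variation}.
Cambridge University Press, 1987.

\bibitem[Chakrabarty et~al.(2018)]{CCH}
A.~Chakrabarty, S.~Chakraborty and R.~S. Hazra.
Regular variation and free regular infinitely divisible laws.
arXiv:1804.07119, 2018.

\bibitem[Embrechts et~al.(1979)]{EGV}
P.~Embrechts, C.~M. Goldie and N.~Veraverbeke.
Subexponentiality and infinite divisibility.
\emph{Z. Wahrsch. Verw. Gebiete}, 49:335--347, 1979.

\bibitem[Garnett(1981)]{Garnett}
J.~B. Garnett.
\emph{Bounded Analytic Functions}.
Academic Press, 1981.

\bibitem[Hazra and Maulik(2013)]{HM}
R.~S. Hazra and K.~Maulik.
Free subexponentiality.
\emph{Ann. Probab.}, 41:961--988, 2013.

\bibitem[Kitagawa(2026)]{Kit}
Y.~Kitagawa.
Integrability of freely infinitely divisible distributions and L\'evy measures.
arXiv:2608.12188, 2026.

\bibitem[Ko{\l}odziejek and Szpojankowski(2021)]{KS}
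B.~Ko{\l}odziejek and K.~Szpojankowski.
A phase transition for tails of the free multiplicative convolution powers.
arXiv:2105.07836, 2021.

\bibitem[Simon and Wolff(1986)]{SW}
B.~Simon and T.~Wolff.
Singular continuous spectrum under rank one perturbations and localization for random Hamiltonians.
\emph{Comm. Pure Appl. Math.}, 39:75--90, 1986.

\end{thebibliography}
\end{document}
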